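\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{A Short Proof and a Correction of the Loss Bound for Correlated Bandit Power Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Shen stated a finite-time logarithmic loss bound for CBPA-SC, a Bayesian bandit algorithm that assigns transmit power using a correlated prior and pays for switching. We show that this bound is false as printed, even with an exact prior mean and no switching cost. We then give a short proof that it holds, with all of its printed coefficients and at every horizon, once one constant is added to the counts of selections and switches. This constant depends only on the prior correlation matrix. It can be dropped for large horizons, and at all horizons for an uncorrelated prior. The proof bounds all estimation errors, on every sample path, by one quantity that does not depend on the algorithm, and it needs only one exponential moment of that quantity.
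\end{abstract}

\section{Introduction}
\label{sec:intro}

An indoor small base station needs enough power to cover its building, but not so much that it disturbs users outside. Wang and Shen \cite{WS} treat this choice as a multi-armed bandit whose arms are power levels and whose reward is a performance indication function (PIF). Their most general algorithm is Correlated Bayesian Power Assignment with Switching Cost (CBPA-SC). Their main result \cite[Theorem 1]{WS} is an explicit $\mathcal{O}(\log T)$ bound on its loss.

The algorithm has several ancestors. Posterior quantiles were used as indices in \cite{KCG} and, for Gaussian rewards, in \cite{RSL}. The proofs of \cite{RSL} were later corrected in Appendix~G of its arXiv version. The correlated index comes from \cite{SRL}, and the block schedule from \cite{AHT}. The analysis in \cite{WS}, the only one of CBPA-SC known to us, follows the three-event decomposition of \cite{ACF}. It estimates the tails of the optimal and the suboptimal arm separately, with a bias threshold for each and a special case for an unsampled arm. It imports three lemmas from \cite{SRL}, and then sums the tails frame by frame.

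That analysis has three gaps. First, it bounds the width of the index by $\sigma_0/\sqrt{1+N_i}$, which omits the correlation factor. Second, it treats the posterior mean as Gaussian, although the sample sizes depend on the rewards. Third, its count of switches drops a factor of two in the leading term. Adaptive sampling can be handled by the concentration theory of linear bandits, but not immediately. The squared confidence radius of \cite{APS} can be of order $n\log t$ for $n$ arms, whereas the index allows only about $4\log t$. The sharper bound in \cite[Theorem 8]{LS} is stated for unregularized estimates and large horizons.

In this paper one deterministic inequality replaces the case analysis. It covers all arms and all sample sizes, including zero, so the distribution of the posterior mean is never needed. The failure probabilities form a single convergent series. No bandit result is imported, and the deepest tool is Doob's $L^2$ inequality. The first gap cannot be closed, because the printed bound is false. We therefore prove it with an additive correction, and show by example that a correction is necessary.

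The ingredients have precedents. Cauchy--Schwarz in the norm of the precision matrix is standard for linear bandits \cite{APS}. Geometric grouping of sample sizes is the peeling device \cite{Gar}, and sums of normalized deviations over arms are studied in \cite{MCP,KK}. Selection counts of independent arms are controlled through boundary crossings of the noise in \cite{HKZ}. Our count of switches is a form of the summation by parts in \cite{AHT,WS}. What is added here is their combination, a valid width bound, and the counterexample.

Section~\ref{sec:sys} gives the model and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:analysis} states the results and Section~\ref{sec:conc} concludes. Appendix~\ref{app:main} contains the whole proof of the main theorem and uses nothing from the later appendices.

\section{System Model and Problem Formulation}
\label{sec:sys}

There are $n\ge2$ arms. Arm $j$ yields independent $\mathcal{N}(\mu_j,\sigma_0^2)$ rewards, independently of the other arms. The best arm $i^*$ is unique, and $\Delta_i=\mu_{i^*}-\mu_i$. Let $a(t)$ be the arm played in slot $t$. In the first $T$ slots, $N_i(T)$ counts the selections of arm $i$ and $S_i(T)$ counts the switches into it.

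A switch from $j$ to $i$ costs $s_{ij}\in[0,\infty)$, with $s_{ii}=0$. Put $\tilde s_i=\max_j s_{ij}$ and ${\sf SC}(T)=\sum_{t=2}^T s_{a(t)a(t-1)}$. The expected cumulative PIF loss analyzed in \cite{WS} is
\begin{equation}
\label{eq:loss}
\E[R_T^{SC}]=\sum_{i\ne i^*}\Delta_i\E[N_i(T)]+\E[{\sf SC}(T)].
\end{equation}

The algorithm is given a prior $\mathcal{N}(\bm\mu_0,\Sigma_0)$. The mean $\bm\mu_0=(\mu_j^0)$ is arbitrary. As in \cite[Theorem 1]{WS}, $\Sigma_0$ is positive definite with diagonal entries $\sigma_0^2$. Write $\Lambda_0=\Sigma_0^{-1}=(\lambda^0_{kj})$ and
\[
\delta_i^2=\sigma_0^2\lambda^0_{ii},\qquad
M_i=\sigma_0^2\sqrt{1+\delta_i^2}\sum_{j,k}|\lambda^0_{kj}|\,|\mu_j^0-\mu_j|.
\]
Since $1/\lambda^0_{ii}$ is the prior variance of coordinate $i$ given all the others, this is the $\delta_i$ of \cite{WS}, and $\delta_i\ge1$.

\section{Power Assignment with Switching Cost}
\label{sec:alg}

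Frame $f=1,2,\ldots$ consists of $\lceil(2^{f^2}-2^{(f-1)^2})/f\rceil$ blocks of $f$ slots each. Its last slot $L_f$ thus satisfies $2^{f^2}-1\le L_f\le 2^{f^2}+f^2$. Hence
\begin{equation}
\label{eq:blocks}
L_f\le2^{f(f+1)},\qquad\text{and a block starting at slot $\tau$ has length at most }1+\sqrt{\log_2\tau}.
\end{equation}

At the first slot $\tau$ of a block, let $D=\operatorname{diag}(N_j(\tau-1))$, and let $\bar{\mathbf r}$ be the vector of average observed rewards, taken as zero for unsampled arms. CBPA-SC computes
\[
\hat\Lambda=\Lambda_0+D/\sigma_0^2,\qquad \hat\Sigma=\hat\Lambda^{-1},\qquad
\hat{\bm\mu}=\hat\Sigma\,(\Lambda_0\bm\mu_0+D\bar{\mathbf r}/\sigma_0^2).
\]
It gives the whole block to an arm maximizing
\[
Q_j=\hat\mu_j+z_\tau w_j,\qquad
w_j^2=\hat\Sigma_{jj}\sum_{k=1}^n\rho_{jk}^2,\qquad
z_\tau=\Phi^{-1}\Big(1-\frac{1}{\sqrt{2\pi e}\,\tau^2}\Big).
\]
Here $\rho_{jk}$ are the correlation coefficients of $\hat\Sigma$, and $\Phi=1-\bar\Phi$ is the standard normal distribution function. The sequence $z_t$ is positive and increasing. Also $z_t^2\sim4\log t$, because $\log\bar\Phi(z)\sim-z^2/2$.

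This is the rule analyzed in \cite[Appendix A]{WS}. The pseudocode \cite[Algorithm 3]{WS} also subtracts each switching cost from the observed reward before averaging. We call that variant the \emph{net update} and cover it in Corollary~\ref{cor:net}.

\section{Performance Analysis}
\label{sec:analysis}

\subsection{Upper Bound Analysis}

For $i\ne i^*$, the constants of \cite{WS} are
\begin{align*}
C_1^i&=\frac{16\sigma_0^2}{\Delta_i^2}+\frac{\log2}{2}\Big(e^{3M_{i^*}^2/(2\sigma_0^2)}+e^{3M_i^2/(2\sigma_0^2)}\Big),\\
C_2^i&=\frac{4\sigma_0^2}{\Delta_i^2}\log\sqrt{2\pi e}+e^{M_{i^*}^2/(3\sigma_0^2)}+e^{M_i^2/(3\sigma_0^2)}.
\end{align*}
The bounds claimed there for selections and switches are
\[
\bar N_i(T)=C_1^i\log T+C_2^i,\qquad
\bar S_i(T)=(\log2)C_1^i\sqrt{\log_2T}+\big(C_2^i+(\log2)C_1^i\big)\Big(1+\frac{\pi^2}{6}\Big).
\]

\begin{theorem}
\label{thm:main}
There is a constant $\kappa_n$, depending only on $n$, with the following property. Put $K_i=(n-1)(\delta_i^2-1)+\kappa_n$. For all $T\ge1$ and $i\neq i^*$, CBPA-SC satisfies
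\begin{equation}
\label{eq:counts}
\E[N_i(T)]\le\bar N_i(T)+K_i,\qquad \E[S_i(T)]\le\bar S_i(T)+K_i,
\end{equation}
and
\begin{equation}
\label{eq:main}
\begin{aligned}
\E[R_T^{SC}]&\le\sum_{i\ne i^*}\Big(\Delta_i\big(\bar N_i(T)+K_i\big)+(\tilde s_i+\tilde s_{i^*})\E[S_i(T)]\Big)+\tilde s_{i^*}\\
&\le\sum_{i\ne i^*}\Big(\Delta_i\big(\bar N_i(T)+K_i\big)+(\tilde s_i+\tilde s_{i^*})\big(\bar S_i(T)+K_i\big)\Big)+\tilde s_{i^*}.
\end{aligned}
\end{equation}
The term $K_i$ may be omitted whenever $\sqrt{\log_2T}\ge17K_i$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Theorem 1 of \cite{WS} is \eqref{eq:main} with every $K_i=0$. The correction does not depend on the horizon, the true means, the prior mean or the switching costs. The proof gives $\kappa_n=e^{\mathcal{O}(n\log n)}$ with a large implied constant, and we do not claim that this size is necessary. The intermediate bound \eqref{eq:core} is sharper. It gives $\limsup_T\E[N_i(T)]/\log T\le4\sigma_0^2/\Delta_i^2$, which is less than $C_1^i/4$ and does not involve the prior.

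\begin{corollary}
\label{cor:net}
Under the net update, \eqref{eq:counts} and \eqref{eq:main} hold with constants $K_i$ that depend on the instance but not on $T$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:net}.
\end{proof}

\subsection{The Role of the Additive Constant}

For the rule of Section~\ref{sec:alg}, it is correlation that makes the correction necessary.

\begin{theorem}
\label{thm:false}
There is an instance with six arms, $\bm\mu_0=\bm\mu$ and no switching costs for which the bound \eqref{eq:main} with $K_i=0$ fails at some horizon. Moreover, no choice of the $K_i$ that is independent of both $T$ and $\Sigma_0$ makes the bound valid.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:false}.
\end{proof}

Without switching costs the two updates coincide, so the example refutes the printed theorem under either reading of the algorithm.

\begin{theorem}
\label{thm:diag}
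If $\Sigma_0=\sigma_0^2I$, then \eqref{eq:counts} and \eqref{eq:main} hold with $K_i=0$ for all $T\ge1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:diag}.
\end{proof}

\section{Conclusion}
\label{sec:conc}

The logarithmic loss of CBPA-SC follows from a deterministic error bound and one exponential moment. The bound of \cite{WS} is valid as printed for uncorrelated priors and for large horizons. In general it needs an additive term that depends on the prior correlations. We have not determined the smallest such term.

\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

In all appendices we rescale so that $\sigma_0=1$. This changes neither the decisions nor $\delta_i,C_1^i,C_2^i$. Write $\|v\|_A^2=v^{\top}Av$. Let $W_{j,m}$ be the sum of the first $m$ centered rewards of arm $j$, with all rewards drawn in advance. These are $n$ independent standard Gaussian random walks. Fix $i\ne i^*$ and put
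\[
X_t=\Big(\sum_{j=1}^n\max_{1\le m\le t}\frac{W_{j,m}^2}{m}\Big)^{1/2},\quad
B=\|\bm\mu_0-\bm\mu\|_{\Lambda_0},\quad c_i=(n-1)(\delta_i^2-1),\quad x=\sqrt{\log_2T}.
\]

\emph{Step 1: Error and width.} At the start $\tau$ of any block, with $N_j=N_j(\tau-1)$, we claim that
\begin{equation}
\label{eq:det}
|\hat\mu_j-\mu_j|\le(B+X_\tau)\,w_j\quad\text{for all }j,\qquad\quad N_i+1\le c_i+w_i^{-2}.
\end{equation}
Let $W=(W_{j,N_j})_j$, so that $\hat{\bm\mu}-\bm\mu=\hat\Sigma\big(\Lambda_0(\bm\mu_0-\bm\mu)+W\big)$. From $\hat\Sigma\preceq\Sigma_0$ we get $\|\Lambda_0(\bm\mu_0-\bm\mu)\|_{\hat\Sigma}\le B$. From $\hat\Lambda\succeq D$ we get
\[
\|W\|_{\hat\Sigma}^2=\max_v\big(2v^\top W-v^\top\hat\Lambda v\big)\le\sum_{j:N_j>0}W_{j,N_j}^2/N_j\le X_\tau^2 .
\]
Cauchy--Schwarz and $\hat\Sigma_{jj}\le w_j^2$ now give the first claim.

Discarding the observations of the other arms can only increase the posterior variance, so $\hat\Sigma_{ii}\le1/(N_i+1)$, as also noted in \cite[Lemma 7]{SRL}. Conditioning a Gaussian coordinate on one other coordinate leaves at least as much variance as conditioning on all the others. Thus $\hat\Sigma_{ii}(1-\rho_{ij}^2)\ge1/\hat\Lambda_{ii}=1/(N_i+\delta_i^2)$ for $j\ne i$. Together these give $\rho_{ij}^2\le(\delta_i^2-1)/(N_i+1)$, and hence
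\[
w_i^{-2}\ge\frac{(N_i+1)^2}{N_i+1+c_i}\ge N_i+1-c_i.
\]

\emph{Step 2: One exponential moment.} For $u\ge1$, apply Doob's inequality $\E[\max_{m\le k}Y_m^2]\le4\E[Y_k^2]$ to the nonnegative submartingale $Y_m=e^{W_{j,m}^2/(6u)}$, with $k=\lfloor4u/3\rfloor$. This gives
\[
\E\Big[\max_{u\le m\le4u/3}e^{W_{j,m}^2/(3m)}\Big]\le4\Big(1-\frac{2k}{3u}\Big)^{-1/2}\le12 .
\]
At most $1+4\log t$ such intervals cover $[1,t]$. By independence of the walks,
\begin{equation}
\label{eq:mgf}
\E\big[e^{X_t^2/3}\big]\le h(t):=(12+48\log t)^n .
\end{equation}

\emph{Step 3: Selections.} Call the block starting at $\tau$ \emph{good} if $B+X_\tau\le z_\tau$, and \emph{bad} otherwise. If a good block with $\tau\le T$ goes to arm $i$, then \eqref{eq:det} gives
\[
\mu_{i^*}\le Q_{i^*}\le Q_i\le\mu_i+(z_T+B+X_T)\,w_i .
\]
Apply this and the width bound to the last such block, if there is one. Its length is at most $1+x$, and all later selections of $i$ up to $T$ lie in bad blocks. So on every sample path
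\[
N_i(T)\le c_i+\frac{(z_T+B+X_T)^2}{\Delta_i^2}+x+V,
\]
where $V$ is the total length of the bad blocks.

By Cauchy--Schwarz, $(B+X_\tau)^2\le\frac72(2B^2+X_\tau^2/3)$. Markov's inequality, \eqref{eq:mgf} and \eqref{eq:blocks} therefore give
\[
\E[V]\le H_ne^{2B^2},\qquad H_n:=\sum_{\tau\ge1}\big(1+\sqrt{\log_2\tau}\big)h(\tau)e^{-2z_\tau^2/7}.
\]
The series converges because its terms are $\tau^{-8/7+o(1)}$. Jensen's inequality gives $\E[X_T^2]\le3\log h(T)$, and so
\begin{equation}
\label{eq:core}
\E[N_i(T)]\le\frac{\big(z_T+B+\sqrt{3\log h(T)}\big)^2}{\Delta_i^2}+c_i+x+H_ne^{2B^2}.
\end{equation}

\emph{Step 4: Switches.} Give each slot of frame $f$ the weight $\frac1f=\sum_{g\ge f}\frac1{g(g+1)}$. A complete block has weight one, and at most one block is cut by the horizon. Hence $S_i(T)\le1+\sum_{g\ge1}N_i(\min\{L_g,T\})/(g(g+1))$. If $A\ge0$ and $\E[N_i(t)]\le A\log t+K$ for all $t\ge1$, then \eqref{eq:blocks} yields
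\begin{equation}
\label{eq:switch}
\E[S_i(T)]\le1+K+A(\log2)\sum_{g\ge1}\min\Big\{1,\frac{x^2}{g(g+1)}\Big\}\le1+K+2A(\log2)\,x,
\end{equation}
because the sum is at most $\lfloor x\rfloor+x^2/(\lfloor x\rfloor+1)$. Moreover $S_{i^*}(T)\le1+\sum_{i\ne i^*}S_i(T)$, so
\[
{\sf SC}(T)\le\tilde s_{i^*}+\sum_{i\ne i^*}(\tilde s_i+\tilde s_{i^*})S_i(T).
\]
By \eqref{eq:loss}, the loss is therefore $\mathcal{O}(\log T)$, and \eqref{eq:counts} implies \eqref{eq:main}.

\emph{Step 5: The printed constants.} The entries of $\Sigma_0$ lie in $[-1,1]$, so $B=\|\Lambda_0(\bm\mu_0-\bm\mu)\|_{\Sigma_0}\le\|\Lambda_0(\bm\mu_0-\bm\mu)\|_1\le M_j/\sqrt2$ for every $j$. With $\beta=e^{3B^2}$, it follows that
\begin{equation}
\label{eq:C}
C_1^i\ge16/\Delta_i^2+\beta\log2,\qquad C_2^i\ge5.67/\Delta_i^2+2+B^2 .
\end{equation}
Since $2+1/\sqrt3<\sqrt7$, there is a $T_n\ge1$ such that all $T\ge T_n$ satisfy
\[
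z_T+\sqrt{\tfrac13\log T}+\sqrt{3\log h(T)}\le\sqrt{7\log T},\qquad 1+x\le\tfrac14\log T .
\]
Set $\kappa_n=T_n+H_n^3$. Then for all $T\ge1$,
\begin{equation}
\label{eq:final}
\E[N_i(T)]\le\Big(\frac7{\Delta_i^2}+\frac\beta4\Big)\log T+K_i\le\frac7{16}C_1^i\log T+K_i .
\end{equation}
Indeed, for $T\le\max\{T_n,\beta\}$ this follows from $N_i(T)\le T$. Otherwise $B^2\le\frac13\log T$, and it follows from \eqref{eq:core} and $H_ne^{2B^2}\le H_n^3+\beta$.

Now \eqref{eq:switch} gives $\E[S_i(T)]\le\frac78(\log2)C_1^ix+1+K_i$, which completes \eqref{eq:counts}. If $x\ge17K_i$, then $K_i\le\frac18(\log2)C_1^ix\le\frac18C_1^i\log T$, so both leading terms absorb $K_i$. \hfill$\square$

\section{Proof of Corollary~\ref{cor:net}}
\label{app:net}

Let $\varepsilon=\Delta_i/5$ and $s=\max_j\tilde s_j$, and fix a positive integer $F\ge s/\varepsilon$. A block after frame $F$ is charged at most $\varepsilon$ per slot. So at any block start, the vector of total deductions has the form $Du+v$, with $u\in[0,\varepsilon]^n$ and $\|v\|_1\le sL_F$. Then
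\[
\hat{\bm\mu}-(\bm\mu-u)=\hat\Sigma\big(\Lambda_0(\bm\mu_0-\bm\mu+u)-v+W\big).
\]
Thus \eqref{eq:det} holds with $\mu_j-u_j$ in place of $\mu_j$, and with $B$ replaced by the constant
\[
B'=B+sL_F+\max_{y\in[0,\varepsilon]^n}\|y\|_{\Lambda_0}.
\]
Step 3 then gives \eqref{eq:core} with $B'$ and $\Delta_i-\varepsilon$ in place of $B$ and $\Delta_i$. Its right side is $(6.25/\Delta_i^2+o(1))\log T$. Hence \eqref{eq:final} holds with some constant $K_i$, and Step 4 applies unchanged. \hfill$\square$

\section{Proof of Theorem~\ref{thm:false}}
\label{app:false}

Take $\bm\mu_0=\bm\mu=(0,-\frac1{20},-1,-1,-1,-1)$ and no switching costs. In the prior, let arm 1 be uncorrelated with the others, and let arms $2,\ldots,6$ have pairwise correlation $r\in(0,1)$. All $M_j$ vanish. For any fixed constants $K_i$, the right side of \eqref{eq:main} is independent of $r$ and equals
\begin{equation}
\label{eq:claimed}
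(384+4.05\log2)\log T+\mathcal{O}(1)\le387\log T+\mathcal{O}(1).
\end{equation}

The formulas $\hat\Sigma=(I+\Sigma_0D)^{-1}\Sigma_0$ and $\hat{\bm\mu}=\bm\mu+\hat\Sigma W$ extend continuously to $r=1$, and we first study that limit. There, every entry of $\hat\Sigma$ indexed by arms $2,\ldots,6$ equals $1/(1+N_2+\dots+N_6)$. These five arms have the same error and the same width, so arms $3,\ldots,6$ are never played. The remaining indices are
\[
Q_1=\frac{W_{1,N_1}}{N_1+1}+\frac{z_\tau}{\sqrt{N_1+1}},\qquad
Q_2=-\frac1{20}+\frac{W_{2,N_2}}{N_2+1}+\frac{\sqrt5\,z_\tau}{\sqrt{N_2+1}} .
\]
Work on the almost sure event that $W_{j,m}/m\to0$ for $j=1,2$. Both arms are played infinitely often, since otherwise the abandoned arm's index would diverge while the other stayed bounded.

Consider any sequence of horizons $T\to\infty$ along which $N_2(T)=\mathcal{O}(\log T)$. Let $\tau\le T$ be the start of the last block given to arm 1. Then $\tau\sim T$ and $N_1(\tau-1)\sim T$, so at that slot $Q_2\le Q_1=o(1)$. Hence $5z_\tau^2/(N_2(T)+1)\le1/400+o(1)$. This proves that $\liminf_TN_2(T)/\log T\ge8000$ almost surely. By Fatou's lemma, the expected loss at $r=1$ is at least $(400-o(1))\log T$. Fix a $T$ at which it strictly exceeds \eqref{eq:claimed}.

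At $r=1$ the maximizing arm is almost surely unique at each decision. Indeed, $Q_2>Q_1$ in the first slot, and $Q_1-Q_2$ has a density for each fixed nonzero pair of counts. By continuity, almost every reward table produces the same first $T$ selections for all $r$ close enough to 1. By bounded convergence, the expected loss at horizon $T$ exceeds \eqref{eq:claimed} for some $r<1$, where $\Sigma_0$ is positive definite. \hfill$\square$

\section{Proof of Theorem~\ref{thm:diag}}
\label{app:diag}

Keep the notation of Appendix~\ref{app:main} and write $\Delta=\Delta_i$. An arm $j$ with $m$ samples has
\[
Q_j=\mu_j+\frac{W_{j,m}+(\mu_j^0-\mu_j)+z_\tau\sqrt{m+1}}{m+1},\qquad|\mu_j^0-\mu_j|\le B.
\]
We repeat Step 3 for $T\ge2$, now calling a block good if $Q_{i^*}\ge\mu_{i^*}$.

\emph{Good blocks.} Let $U=\sup_{m\ge0}(W_{i,m}-\Delta m/4)$. The maximal inequality for the martingale $e^{\Delta W_{i,m}/2-\Delta^2m/8}$ gives $\Prob(U>u)\le e^{-\Delta u/2}$, so $\E[U]\le2/\Delta$. If a good block goes to arm $i$, then $\Delta(m+1)\le W_{i,m}+B+z_T\sqrt{m+1}$. Since $z_T\sqrt{m+1}\le\Delta(m+1)/2+z_T^2/(2\Delta)$, this implies
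\[
m+1\le2z_T^2/\Delta^2+4(U+B)/\Delta .
\]
As $z_T>1$, we have $\bar\Phi(z_T)\le\Phi'(z_T)$, that is, $z_T^2\le4\log T+1$. Also $4B/\Delta\le4/\Delta^2+B^2$. So the right side above has mean at most $(8\log T+14)/\Delta^2+B^2$.

\emph{Bad blocks.} Let $\tau\ge2$, $z=z_\tau>1$ and $y=\sqrt{\max\{z^2-B^2,0\}}$. The normal hazard rate $\Phi'/\bar\Phi$ is increasing, and at $z$ it is at most $z+1/z\le2z$. Hence $\bar\Phi(y)\le e^{2z(z-y)}\bar\Phi(z)\le e^{2B^2}\bar\Phi(z)$.

A bad block at $\tau$ requires $-W_{i^*,m}>z\sqrt{m+1}-B$ for some $0\le m<\tau$. Fix $m$. If $B\le z$, the threshold is at least $y\sqrt m$ by Cauchy--Schwarz, so this event has probability at most $\bar\Phi(y)$. If $B>z$, we use $1=2\bar\Phi(y)\le e^{B^2}\bar\Phi(y)$. In both cases a union bound shows that the block is bad with probability at most $\tau\beta\bar\Phi(z)\le\beta/(4\tau)$.

For a block of length $f$ starting at $\tau\ge2$, the ratio $f/\tau$ is at most the sum of $1/t$ over the preceding block, plus $2^{-(f-1)^2}$ if the block opens a frame. These ratios therefore sum to at most $\log T+1.6$ over $2\le\tau\le T$. The first slot needs separate counting only if arm $i$ receives no good block, and then $x\ge1$ covers it. We obtain
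\begin{equation}
\label{eq:diag}
\E[N_i(T)]\le\frac{8\log T+14}{\Delta^2}+B^2+x+\beta\,(0.25\log T+0.4).
\end{equation}

\emph{Constants.} For $T\ge3$ we have $14\le5.67+8\log T$ and $\max\{0,x-2\}\le0.44\log T-0.4$. With \eqref{eq:C}, these turn \eqref{eq:diag} into $\E[N_i(T)]\le\bar N_i(T)$. For $T\le2$ the same bound follows from $C_2^i\ge2$.

Finally, $x\le0.09\log T+4.1$, so for all $T\ge1$,
\[
\E[N_i(T)]\le\tfrac12C_1^i\log T+K,\qquad K=14/\Delta^2+B^2+0.4\beta+4.1 .
\]
By \eqref{eq:C}, $1+K\le2.6\,(C_2^i+(\log2)C_1^i)$, and $2.6<1+\pi^2/6$. Thus \eqref{eq:switch} gives $\E[S_i(T)]\le\bar S_i(T)$, and Step 4 gives \eqref{eq:main} with $K_i=0$. \hfill$\square$

\end{document}
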